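# On the directions along which the conditional mode can be estimated in the functional single index model with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the functional single index model, responses are often assumed missing at random given one projection of the curve. We ask along how many directions this assumption, or merely the consistency of the complete-case mode estimator, can hold. Consider Gaussian curves of infinite rank, an analytic unimodal response density with a monotone modal link that is regular in one tail, and a positive response probability that is any non-constant function of the curve. We prove that the directions along which an interior mode is recovered for a given positive proportion of curves are nowhere dense for the standard deviation seminorm. If the response probability leaves infinitely many independent projections unused, the estimator is inconsistent at almost every curve along almost every direction. For a wider class of curves, including diffusions with bounded drift and unit volatility, we prove that missingness at random along a whole ball of directions forces either missingness completely at random or a response independent of the curve and of the missingness. Examples show that both phenomena require infinite dimension.

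**Keywords:** functional data analysis, single index model, conditional mode, missing at random, random projections, heat equation

**JEL:** C10, C13, C14

## 1. Introduction

A single index model replaces a curve $X$ by one projection $\langle\theta,X\rangle$. When some responses are missing, the usual kernel estimators discard the incomplete observations. Mekkaoui et al. (2023) justify this for the conditional density and mode by assuming that the response indicator $\delta$ is independent of the response $Y$ given $\langle\theta,X\rangle$.

This assumption depends on $\theta$, and it differs from missingness at random (MAR) given the whole curve. Their simulation shows why the difference matters: the response probability there depends on $\int X^2$, while $\theta$ is a principal direction. In applications $\theta$ is estimated or chosen for convenience, so one would like the assumption to hold along many directions.

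For the mode one might hope for more, since reweighting a density need not move its peak. In $\mathbb R^d$ there are indeed mechanisms, depending on the norm of $X$, which preserve the conditional mode along every direction (Example 1). Can this happen for curves?

Our main result, Theorem 1, shows that it cannot for Gaussian curves and a regular monotone single index model, unless the responses are missing completely at random (MCAR). No smoothness of the response probability is needed. Theorems 2 and 3 treat the assumption itself. For a class of curves that includes Gaussian processes, it cannot hold on a ball of directions except in two trivial cases. For Gaussian curves and a single index response that depends on the curve, it fails along almost every direction unless the responses are MCAR.

## 2. Literature review

Ferraty et al. (2013) and Ling et al. (2016) assume MAR given the whole curve. Single index versions were studied by Mekki et al. (2021), Mekkaoui et al. (2023) and Allal et al. (2024). Our results concern the reach of the projected assumption, not the limit theorems derived from it.

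In causal inference, propensity scores (Rosenbaum & Rubin, 1983) and prognostic scores (Hansen, 2008) are reductions of the covariates that preserve ignorability. The closest work to ours is that of D'Amour and Franks (2021) and Clivio et al. (2026). For Gaussian vectors, with outcome and propensity both of single index form, they exhibit a quadric of projections that preserve an average treatment effect. We bound the set of *all* valid directions, for an arbitrary response probability and for the conditional mode.

Theorem 3 is modelled on the random projection theorem of Cuesta-Albertos et al. (2007). Its version for regression (Cuesta-Albertos et al., 2019, Theorem 2.4) states, under moment conditions, that $\mathbb E(Y\mid X)=0$ as soon as $\mathbb E(Y\mid\langle\theta,X\rangle)=0$ on a set of directions of positive Gaussian measure. Those hypotheses are linear in the law of the data. Conditional independence and equality of modes are not, and the direct analogue for conditional independence is false (Examples 3 and 4).

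The idea that zero curves of a heat flow constrain its initial data appears in Yuille and Poggio (1985). Lemma 5 is the standard carré du champ computation (see Bakry et al., 2014). We have not found Theorems 1–3 in the literature.

Section 3 presents the model and assumptions. Section 4 treats the conditional mode, Section 5 treats the missingness assumption, and Section 6 gives examples.

## 3. Model and estimator

### 3.1. The functional non-parametric framework

Let $X$ take values in a separable real Hilbert space $\mathcal H$, let $Y$ be real, and let $\delta\in\{0,1\}$ indicate that $Y$ is observed. Put

$$\mathcal A=\{\theta\in\mathcal H:\ \delta\text{ and }Y\text{ are independent given }\langle\theta,X\rangle\}.$$

MCAR means that $\delta$ is independent of $(X,Y)$.

Let $f(\theta,y,x)$ be the density of $Y$ given $\langle\theta,X\rangle=\langle\theta,x\rangle$, and let $f^c(\theta,y,x)$ be its density given also $\delta=1$. Fix a compact interval $S$. The conditional mode $M_\theta(x)$ is a maximiser of $f(\theta,\cdot,x)$ over $S$.

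Throughout, $\varphi_t$ is the $\mathcal N(0,t)$ density, $\varphi=\varphi_1$, and $\nu$ is an arbitrary non-degenerate Gaussian measure on $\mathcal H$.

### 3.2. The estimators

From an i.i.d. sample, define

$$\hat f(\theta,y,x)=\frac{\sum_i\delta_iK(|\langle x-X_i,\theta\rangle|/h_n)\,H((y-Y_i)/g_n)}{g_n\sum_i\delta_iK(|\langle x-X_i,\theta\rangle|/h_n)},$$

and let $\widehat M_\theta(x)$ maximise $\hat f(\theta,\cdot,x)$ over $S$. The kernel $K\ge0$ is bounded, supported on $[0,1]$ and has positive integral. The kernel $H$ is a Lipschitz probability density. The bandwidths tend to zero, with $nh_ng_n/\log n\to\infty$.

### 3.3. Assumptions on the functional variable

**(H1)** $X$ is centred Gaussian, with covariance operator of infinite rank.

In this case, $\sigma(\theta)$ denotes the standard deviation of $\langle\theta,X\rangle$. Theorem 2 needs only the following weaker condition.

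**(H1′)** For some orthonormal basis $(e_k)$, the joint law of the scores $\xi_k=\langle X,e_k\rangle$ is absolutely continuous with respect to a product law $Q=\bigotimes Q_k$. The variances $s_k^2$ of the $Q_k$ are bounded. Infinitely many $Q_k$ coincide, up to location and scale, with one fixed law having a density. For each $k$, $\mathbb Ee^{c|\xi_k|}<\infty$ for some $c>0$.

Here we put $\sigma(\theta)^2=\sum s_k^2\langle\theta,e_k\rangle^2$. Condition (H1) implies (H1′) with the same $\sigma$. By Girsanov's theorem, (H1′) also covers $dX=b(t,X)dt+dB$, $X(0)=0$, with bounded drift, in $L^2[0,1]$.

A *$\sigma$-ball* is a set $\{\theta:\sigma(\theta-\theta_1)<r\}$ with $r>0$. Under (H1), $\sigma$ measures the mean square error in predicting the index of a new curve.

### 3.4. The non-parametric model

**(H2)** For some $\theta_0$, the variable $Z=\langle\theta_0,X\rangle$ has variance one, and $Y$ given $X$ has density $\ell(y,Z)$.

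**(H3)** $\ell$ is $C^\infty$ on $\mathbb R^2$. For some $c>0$, the functions $\ell(\cdot,z)$ extend holomorphically to $|\operatorname{Im}y|<c$, with a bound uniform in $z$.

Write $q=\partial_y\ell$. By Cauchy's estimates, $q$ and all its $y$-derivatives are bounded.

**(H4)** There is a $C^\infty$ function $m$, with $m'>0$, such that $q(y,z)$ has the sign of $m(z)-y$. Moreover, $\sup_z\partial_yq(m(z),z)<0$.

**(H5)** On one of the half-lines $(-\infty,0]$ and $[0,\infty)$, the function $m'$ and each ratio $m^{(j)}/m'$ are bounded.

**(H6)** $\mathbb P(\delta=1\mid X,Y)=p(X)$ for a measurable function $p>0$.

Conditions (H3)–(H5) hold for $Y=m(Z)+\epsilon$ with independent Gaussian, logistic or Student errors and an increasing affine, exponential or logistic link. The exponential link and the response probability simulated by Mekkaoui et al. (2023) are thus covered when the curves are Gaussian. Under (H6), MCAR means that $p(X)$ is almost surely constant.

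Let $\mathcal G$ be the $L^2$ closure of $\{\langle\theta,X\rangle:\theta\in\mathcal H\}$, with norm $\|\cdot\|_2$. One part of Theorem 1 also uses:

**(H7)** $p(X)$ is measurable with respect to a closed subspace $E\subset\mathcal G$ of infinite codimension.

This holds if $p$ depends on finitely many projections. It also holds if $X$ is a Brownian motion on $[0,1]$ and $p$ depends only on its restriction to $[0,t_0]$, $t_0<1$.

## 4. Asymptotic study

In this section (H1) and (H2) hold. Let $\mathcal W$ be the orthogonal complement of $Z$ in $\mathcal G$, and put $\beta(\theta)=\mathbb E[\langle\theta,X\rangle Z]$.

Call $\theta$ *oblique* if $\beta(\theta)\ne0$ and $\langle\theta,X\rangle$ is not a multiple of $Z$. The other directions form two proper subspaces, closed for $\sigma$. They are therefore $\nu$-null and nowhere dense for $\sigma$. For oblique $\theta$, write

$$\langle\theta,X\rangle/\beta(\theta)=Z+W,\qquad W=W_\theta\in\mathcal W,\qquad \tau=\|W\|_2^2>0,\qquad v=\langle\theta,x\rangle/\beta(\theta).$$

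Let $\rho_W(z,w)\le\varphi(z)\varphi_\tau(w)$ be the density of the measure $\mathbb E[p(X);(Z,W)\in\cdot\,]$. Up to positive factors that do not depend on $y$, the $y$-derivatives of $f$ and $f^c$ are, respectively,

$$F(\tau,y,v)=\int q(y,z)\varphi(z)\varphi_\tau(v-z)\,dz,\qquad \Psi_W(y,v)=\int q(y,z)\rho_W(z,v-z)\,dz.$$

Define

$$R(\theta)=\mathbb P_X\{x:\ f(\theta,\cdot,x)\text{ and }f^c(\theta,\cdot,x)\text{ have a common critical point in }S\}.$$

### 4.1. The limit of the estimators

**PROPOSITION 1:** Assume (H1)–(H3) and (H6), and let $\theta$ be oblique. For $\mathbb P_X$-almost every $x$,

$$\sup_{y\in S}|\hat f(\theta,y,x)-f^c(\theta,y,x)|\to0\quad\text{in probability}.$$

If, moreover, $x$ is outside the event defining $R(\theta)$ and $M_\theta(x)$ is interior to $S$, then $\mathbb P(|\widehat M_\theta(x)-M_\theta(x)|>c)\to1$ for some $c>0$.

**PROOF:** We have $f^c=j(y,v)/j(v)$, where

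$$j(y,v)=\int\ell(y,z)\rho_W(z,v-z)\,dz,\qquad j(v)=\int\rho_W(z,v-z)\,dz.$$

The function $j(y,v)$ is bounded and uniformly Lipschitz in $y$. Almost every $v$ satisfies $j(v)>0$ and is a Lebesgue point of $j(\cdot)$ and of $j(y,\cdot)$ for all rational $y$.

Fix such a $v$ and divide the numerator and denominator of $\hat f$ by $nh_ng_n$. Their expectations converge to the same positive multiple of $j(y,v)$ and $j(v)$, uniformly on $S$. Both are averages of terms whose sizes and second moments are $O(1/(h_ng_n))$, and whose Lipschitz constants in $y$ are $O(n^2)$. Bernstein's inequality on a grid of mesh $n^{-3}$ gives the first claim.

Hence $\widehat M_\theta(x)$ approaches the closed set of maximisers of $f^c$ over $S$. An interior mode of $f$ that is not critical for $f^c$ lies outside this set. ∎

Thus $R(\theta)$ bounds the proportion of curves at which an interior mode is consistently estimated.

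### 4.2. Conditional mode estimation

If the responses are MCAR, then $f^c=f$ in every direction. Otherwise we have the following.

**THEOREM 1:** Assume (H1)–(H6), and suppose that $p(X)$ is not almost surely constant.

(i) For every $\varepsilon>0$, every $\sigma$-ball contains a $\sigma$-ball of oblique directions on which $R(\theta)<\varepsilon$.

(ii) If (H7) also holds, then $R(\theta)=0$ for $\nu$-almost every $\theta$.

**PROOF:** For $W\in\mathcal W$ and $\tau>\|W\|_2^2$, introduce

$$\Lambda(W,\tau,y,v)=\mathbb E\big[p(X)\,q(y,Z)\,\varphi_{\tau-\|W\|_2^2}(v-Z-W)\big].\tag{1}$$

This is the analogue of $\Psi_W$ when independent Gaussian noise is added to the projection. In infinite dimension, that noise can be imitated by changing the direction.

The function $\Lambda$ is continuous. It is real-analytic in all its arguments when $W$ ranges over a finite-dimensional space. Indeed, let $N_1,\dots,N_d$ be an orthonormal basis of that space. Under a complex perturbation of the arguments of size $\eta$, the integrand is bounded by $C\exp\{C\eta(Z^2+\sum N_i^2)\}$, which is integrable for small $\eta$.

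The theorem follows from four lemmas. Put $J=m(\mathbb R)$, an open interval.

**LEMMA 1:** For $\tau>0$, we have $F(\tau,y,v)=0$ if and only if $y\in J$ and $v=\gamma(\tau,y)$, where $\gamma$ is a real-analytic function on $(0,\infty)\times J$.

**PROOF:** If $y\notin J$, then $q(y,\cdot)$ has a constant strict sign, so $F\ne0$. If $y=m(z_0)$, then $q(y,z)$ has the sign of $z-z_0$, and

$$\frac{F(\tau,y,v)}{\varphi_\tau(v-z_0)}=\int q(y,z)\varphi(z)\exp\Big\{\frac{(z-z_0)(v-z_0)}{\tau}-\frac{(z-z_0)^2}{2\tau}\Big\}dz.$$

The right side has a positive $v$-derivative and tends to $\pm\infty$ as $v\to\pm\infty$. It therefore has one zero, which is simple. Since $F$ is real-analytic, the implicit function theorem applies. ∎

On the convex set $\{\|W\|_2^2<\tau,\ y\in J\}$, define

$$\Lambda^*(W,\tau,y)=\Lambda(W,\tau,y,\gamma(\tau,y)).$$

It has the same continuity and analyticity properties as $\Lambda$.

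**LEMMA 2:** If $\Lambda^*\equiv0$, then $p(X)$ is almost surely constant.

**PROOF:** *Step 1: separation of the Hermite components.* Fix $W\in\mathcal W$ of norm one. Let $\mathrm{He}_k$ be the monic Hermite polynomials, and put

$$a_k(z)=\mathbb E[p(X)\mathrm{He}_k(W)\mid Z=z].$$

Each $a_k$ is bounded, because $W$ and $Z$ are independent. The Fourier transform of $\varphi_{\tau-\lambda^2}(u-\lambda w)$ in $u$ is $e^{-\tau t^2/2}e^{it\lambda w+t^2\lambda^2/2}$. The Hermite generating function therefore gives

$$\partial_\lambda^k\varphi_{\tau-\lambda^2}(u-\lambda w)\big|_{\lambda=0}=(-1)^k\mathrm{He}_k(w)\varphi_\tau^{(k)}(u).$$

Differentiating $\Lambda^*(\lambda W,\tau,y)=0$ at $\lambda=0$ yields

$$\int a_k(z)\varphi(z)q(y,z)\varphi_\tau^{(k)}(\gamma(\tau,y)-z)\,dz=0\tag{2}$$

for all $k\ge0$, $\tau>0$ and $y\in J$.

*Step 2: the limit $\tau\to0$.* The function $F$ extends smoothly to $\tau=0$, with $F(0,y,v)=q(y,v)\varphi(v)$. To see this near a compact set of values of $v$, split the integrand by a smooth cutoff in $z$. The compactly supported part is smooth up to $\tau=0$, and the remainder vanishes there to infinite order.

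Let $I$ be a compact interval. By (H4) and the implicit function theorem, there is a smooth function $\mu$ on some $[0,\tau_0]\times I$ such that

$$\mu(0,v)=m(v),\qquad F(\tau,\mu(\tau,v),v)=0.$$

Lemma 1 gives $\gamma(\tau,\mu(\tau,v))=v$ for $\tau>0$.

Take a smooth $\psi$ supported in the interior of $I$, and put $b(\tau,v,z)=\psi(v)q(\mu(\tau,v),z)$. All derivatives of $b$ in $(\tau,v)$ are bounded, uniformly in $z$. Insert $y=\mu(\tau,v)$ in (2), multiply by $\psi(v)$, and integrate by parts $k$ times in $v$. We obtain

$$\int a_k(z)\varphi(z)A_\tau(z)\,dz=0,\qquad A_\tau(z)=\int\varphi_\tau(v-z)\,\partial_v^kb(\tau,v,z)\,dv.\tag{3}$$

Put $c_j(z)=\partial_v^jq(m(v),z)|_{v=z}$. Then $c_0=0$ and $c_1(z)=m'(z)\,\partial_yq(m(z),z)<0$. As $\tau\to0$, the function $A_\tau$ converges boundedly to

$$L_k\psi=\sum_{j=1}^k\binom kjc_j\psi^{(k-j)}.$$

Since $I$ was arbitrary,

$$\int a_k\varphi\,L_k\psi=0\qquad\text{for all }\psi\in C_c^\infty(\mathbb R).\tag{4}$$

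*Step 3: $a_k=0$ for $k\ge1$.* Suppose that (H5) holds on $(-\infty,0]$; the other case is symmetric. Each $c_j$ is a sum of terms consisting of a $y$-derivative of $q$ times a non-empty product of derivatives of $m$. On this half-line we therefore have $|c_j|\le C_jm'$, while $|c_1|\ge cm'$ for some $c>0$. So $c_j$ and $c_j/c_1$ are bounded there.

Fix $\chi\in C_c^\infty(\mathbb R)$. The operator $L_k$ has order $k-1$, and its leading coefficient $kc_1$ never vanishes. Hence $L_k\psi=\chi$ has a smooth solution that vanishes to the right of the support of $\chi$. By Gronwall's inequality, $\psi,\dots,\psi^{(k-1)}$ are $O(e^{C|z|})$ as $z\to-\infty$. (For $k=1$, simply $\psi=\chi/c_1$.)

Let $\omega$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For large $n$,

$$L_k\big(\omega(\cdot+n)\psi\big)=\chi+r_n,$$

where $r_n$ is supported in $[-n-1,-n]$ and is $O(e^{Cn})$. On that interval, $a_k\varphi=O(e^{-n^2/2})$. Applying (4) and letting $n\to\infty$ gives $\int a_k\varphi\chi=0$. Thus $a_k=0$ almost everywhere.

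*Step 4: $a_0$ is constant.* For $k=0$ we have $b(0,z,z)=0$. By Taylor's formula, $A_\tau/\tau$ converges boundedly to

$$\big(\partial_\tau b+\tfrac12\partial_v^2b\big)(0,z,z)=c_1(z)\psi'(z)+d(z)\psi(z),$$

where $d$ is continuous on $I$ and does not depend on $\psi$. Thus

$$\int a_0\varphi\,(c_1\psi'+d\psi)=0.$$

The same identity holds with $a_0$ replaced by $1$, because $F(\tau,\mu(\tau,v),v)=0$. This forces $d\varphi=(c_1\varphi)'$ on $I$. Consequently $\int a_0\,(c_1\varphi\psi)'=0$. As $c_1\varphi\psi$ ranges over all test functions in the interior of $I$, the function $a_0$ is almost everywhere constant on $I$, and hence on $\mathbb R$.

By completeness of the Hermite polynomials, $\mathbb E[p(X)\mid Z,W]=\mathbb Ep(X)$. Every projection of $X$ is a linear combination of $Z$ and some unit $W\in\mathcal W$. Therefore

$$\mathbb E\big[(p(X)-\mathbb Ep(X))e^{i\langle\theta,X\rangle}\big]=0\qquad\text{for all }\theta,$$

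and $p(X)$ is almost surely constant. ∎

**LEMMA 3:** If $W_n\to W$ weakly in $\mathcal W$ and $\|W_n\|_2^2\to\tau>\|W\|_2^2$, then

$$\int\sup_y|\Psi_{W_n}(y,v)-\Lambda(W,\tau,y,v)|\,dv\to0.$$

**PROOF:** Put $t^2=\tau-\|W\|_2^2$. Let $\rho$ be the density of $\mathbb E[p(X);(Z,W+tN)\in\cdot\,]$, where $N$ is standard normal and independent of $X$. Then $\Lambda(W,\tau,y,v)=\int q(y,z)\rho(z,v-z)\,dz$. Since $q$ is bounded, it suffices to prove that $\rho_{W_n}\to\rho$ in $L^1(\mathbb R^2)$.

By martingale convergence, $p(X)$ is approximated in $L^1$ by bounded variables measurable with respect to finite-dimensional subspaces $E'\subset\mathcal G$ containing $Z$ and $W$. Such a replacement changes $\rho$ and every $\rho_{W_n}$ by at most the approximation error. We may thus suppose that $p(X)$ is $E'$-measurable.

The projection of $W_n$ on $E'$ converges to $W$. The remainder is independent of $E'$, and its variance tends to $t^2>0$. Conditionally on $E'$, the law of $W_n$ therefore converges in total variation to $\mathcal N(W,t^2)$. Dominated convergence finishes the proof. ∎

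**LEMMA 4:** Let $C\subset\mathcal H$ be open and convex, and let $L$ be a closed subspace of infinite codimension. Let $D$ be continuous on $C\setminus L$ and real-analytic on its intersection with every finite-dimensional affine subspace. If $D\not\equiv0$, then its zero set is $\nu$-null.

**PROOF:** Let $P_d$ be the projection on the first $d$ eigenvectors of the covariance of $\nu$, and put $\theta^{(d)}=\theta-P_d\theta$. Under $\nu$, the vector $P_d\theta$ has a density and is independent of $\theta^{(d)}$. The proper closed subspace $L+P_d\mathcal H$ is $\nu$-null. So almost every slice $\theta^{(d)}+P_d\mathcal H$ misses $L$.

Choose a ball in $C\setminus L$, with centre $\theta_1$ and radius $2r$, on which $D\ne0$. Take $d$ so large that $\|\theta_1^{(d)}\|<r$. If $\|\theta^{(d)}\|<r$, the slice meets this ball. If it also misses $L$, then $D$ is a non-zero analytic function on its convex intersection with $C$, so the zeros of $D$ there are Lebesgue-null. By Fubini's theorem,

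$$\nu(D=0)\le\nu(\|\theta^{(d)}\|\ge r)\to0.\qquad∎$$

*Proof of Theorem 1(i).* Suppose the claim fails. Then $\{R\ge\varepsilon\}$ is dense, for $\sigma$, in some $\sigma$-ball of oblique directions.

The map $\theta\mapsto\langle\theta,X\rangle$ is an isometry from $(\mathcal H,\sigma)$ onto a dense subspace of $\mathcal G$. Fix $\theta_*$ in the ball. Let $O$ be the non-empty open set of those $W\in\mathcal W$ for which $\beta(\theta_*)(Z+W)$ lies in the corresponding ball of $\mathcal G$. Every element of $O$ is then a limit of variables $W_\theta$ with $R(\theta)\ge\varepsilon$.

Choose a ball in $O$, with centre $W_*$ and radius $2r$. Fix $(W,\tau)$ such that

$$\|W-W_*\|_2<r,\qquad 0<t^2:=\tau-\|W\|_2^2<r^2.\tag{5}$$

Take an orthonormal sequence $(N_n)$ in $\mathcal W$, which exists by (H1). Choose $\theta_n$ with $R(\theta_n)\ge\varepsilon$ such that $W_n=W_{\theta_n}$ satisfies $\|W_n-W-tN_n\|_2\to0$. Then $W_n\to W$ weakly and $\tau_n=\|W_n\|_2^2\to\tau$.

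By Lemma 3, along a subsequence, $\Psi_{W_n}(\cdot,v)\to\Lambda(W,\tau,\cdot,v)$ uniformly for almost every $v$. The sets

$$V_n=\{v:\ F(\tau_n,y,v)=\Psi_{W_n}(y,v)=0\text{ for some }y\in S\}$$

have $\mathcal N(0,1+\tau_n)$-measure at least $\varepsilon$. Their upper limit along the subsequence therefore has positive Lebesgue measure. For almost every $v$ in it, compactness of $S$ gives a $y$ with

$$F(\tau,y,v)=\Lambda(W,\tau,y,v)=0.$$

By Lemma 1, $v=\gamma(\tau,y)$ and $\Lambda^*(W,\tau,y)=0$. The analytic function $\Lambda^*(W,\tau,\cdot)$ thus has uncountably many zeros, so it vanishes on $J$.

This holds on the open set (5). Analytic continuation in each finite-dimensional subspace containing $W_*$ gives $\Lambda^*\equiv0$. Lemma 2 then makes $p(X)$ constant, a contradiction.

*Proof of Theorem 1(ii).* Enlarge $E$ so that it contains $Z$, and let $\Pi$ be the orthogonal projection on $E$. Integrating out the independent variable $W-\Pi W$ gives

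$$\Lambda(W,\tau,y,v)=\Lambda(\Pi W,\tau,y,v).$$

In the same way, for $W\notin E$ and almost every $v$,

$$\Psi_W(\cdot,v)=\Lambda(\Pi W,\|W\|_2^2,\cdot,v).\tag{6}$$

By Lemma 2, $\Lambda^*(W_1,\tau_1,y_1)\ne0$ at some point. The closed subspace $L=\{\theta:\langle\theta,X\rangle\in E\}$ has infinite codimension. For $\theta\notin L$ with $\beta(\theta)\ne0$, put

$$D(\theta)=\Lambda^*(\Pi W_\theta,\|W_\theta\|_2^2,y_1).$$

Some $W\in\mathcal W$ satisfies $\Pi W=\Pi W_1$ and $\|W\|_2^2=\tau_1$. Approximating $Z+W$ by projections of $X$ shows that $D\not\equiv0$. Also $D(-\theta)=D(\theta)$. Lemma 4, applied on $\{\beta>0\}$ and on $\{\beta<0\}$, gives $D(\theta)\ne0$ for $\nu$-almost every $\theta$.

For such a $\theta$, the analytic function $\Lambda^*(\Pi W_\theta,\|W_\theta\|_2^2,\cdot)$ has at most countably many zeros. By Lemma 1 and (6), common critical points occur only for a null set of values of $v$. Hence $R(\theta)=0$, and Theorem 1 is proved. ∎

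Proposition 1 now gives the following.

**COROLLARY 1:** Under (H1)–(H7), if the responses are not MCAR, then for $\nu$-almost every $\theta$ the estimator $\widehat M_\theta(x)$ is inconsistent at almost every $x$ whose mode is interior to $S$.

**REMARK 1:** The corollary applies in particular when $p(X)$ is a non-constant function of the true index $Z$. The assumption of Mekkaoui et al. (2023) then holds at $\theta_0$, but the estimator fails along almost every other direction. We do not know whether (H5) can be removed from Theorem 1, or (H7) from its second part.

## 5. Directions along which the responses are missing at random

We now study $\mathcal A$ itself. In this section the missingness mechanism is arbitrary and may depend on $Y$.

**THEOREM 2:** Under (H1′), the following statements are equivalent:

(a) $\mathcal A$ contains a $\sigma$-ball;

(b) $\mathcal A=\mathcal H$;

(c) $\delta$ is independent of $(X,Y)$, or $Y$ is independent of $(X,\delta)$.

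**PROOF:** The implications (c) ⇒ (b) ⇒ (a) are immediate. For (a) ⇒ (c), we use the next lemma.

**LEMMA 5:** Let $U$ be a real variable, let $\alpha,\alpha'$ be Bernoulli variables, and put $w_\zeta(t,v)=\mathbb E[\zeta\varphi_t(v-U)]$. Suppose that $w_1w_{\alpha\alpha'}=w_\alpha w_{\alpha'}$ for all $v$ and all $t$ in an open interval. Then $\alpha$ or $\alpha'$ is independent of $U$.

**PROOF:** Put $P=w_\alpha/w_1$ and $P'=w_{\alpha'}/w_1$. The functions $w_1$, $w_1P$, $w_1P'$ and $w_1PP'$ all solve the heat equation. The product rule gives

$$0=(\partial_t-\tfrac12\partial_v^2)(w_1PP')=-w_1\,\partial_vP\,\partial_vP'.$$

For fixed $t$, both $P$ and $P'$ are analytic in $v$, so one of them is constant. Gaussian convolution is injective on finite signed measures, which gives the claim. ∎

Assume (a). Finite combinations of the $e_k$ are dense for $\sigma$. There is thus an $r>0$ with the following property: for every large $d$, some non-empty open set $O_d\subset\operatorname{span}(e_1,\dots,e_d)$ has its $\sigma$-neighbourhood of radius $r$ inside $\mathcal A$.

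Fix $\theta\in O_d$, a Borel set $B$ and $0<t<r^2$. Put $U=\langle\theta,X\rangle$. Choose a set $K_n$ of $n$ indices larger than $n$ from the infinite family in (H1′), and let

$$\eta_n=n^{-1/2}\sum_{k\in K_n}e_k/s_k.$$

Since $\sigma(\eta_n)=1$, we have $\theta+\sqrt t\,\eta_n\in\mathcal A$. Let $N_n$ be $\langle\eta_n,X\rangle$ centred at its $Q$-mean. Prokhorov's (1952) theorem states that standardised sums of i.i.d. variables with a density and finite variance converge to $\mathcal N(0,1)$ in total variation. It applies to $N_n$ under $Q$.

For $\zeta\in\{1,\delta,\mathbf 1_B(Y),\delta\mathbf 1_B(Y)\}$, write $\mathbb E(\zeta\mid X)\,d\mathbb P_X=u\,dQ$ on the space of scores. The functions $u_n=\mathbb E_Q(u\mid\xi_1,\dots,\xi_n)$ converge to $u$ in $L^1(Q)$. For $n\ge d$, the variable $N_n$ is independent of $(u_n,U)$ under $Q$. It follows that the density of

$$\mathbb E[\zeta;\ U+\sqrt t\,N_n\in\cdot\,]$$

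converges in $L^1$ to $w_\zeta(t,\cdot)$.

These four densities satisfy the product identity of Lemma 5, because $\theta+\sqrt t\,\eta_n\in\mathcal A$. The identity passes to the limit along an almost everywhere convergent subsequence. Hence $\delta$ or $\mathbf 1_B(Y)$ is independent of $U$, and so

$$\mathbb E\big[(\delta-\mathbb E\delta)e^{i\langle\theta,X\rangle}\big]\cdot\mathbb E\big[(\mathbf 1_B(Y)-\mathbb P(Y\in B))e^{i\langle\theta,X\rangle}\big]=0,\qquad\theta\in O_d.$$

By the moment assumption, both factors are real-analytic on $\operatorname{span}(e_1,\dots,e_d)$. One of them therefore vanishes on this whole space. As the spaces increase with $d$, one factor vanishes on all of them. Thus either $\delta$ is independent of $X$, or $\mathbf 1_B(Y)$ is independent of $X$ for every $B$.

In the first case, conditional independence gives

$$\mathbb E\big[(\delta-\mathbb E\delta)\mathbf 1_B(Y)e^{i\langle\theta,X\rangle}\big]=0,\qquad\theta\in O_d.$$

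Analyticity extends this to all $\theta$, so $\delta$ is independent of $(X,Y)$. In the second case, the same argument applied to $(\mathbf 1_B(Y)-\mathbb P(Y\in B))\delta$ shows that $Y$ is independent of $(X,\delta)$. ∎

For a single index response, a set of directions of positive measure is enough.

**THEOREM 3:** Assume (H1) and (H2), and suppose that $Y$ is not independent of $X$. Then either the responses are MCAR or $\nu(\mathcal A)=0$.

**PROOF:** Let $L$ be the subspace of those $\theta$ for which $\langle\theta,X\rangle$ is a multiple of $Z$. For $\theta\notin L$, the law of $Z$ given $\langle\theta,X\rangle=u$ is $\mathcal N(\kappa u,s^2)$, where

$$\kappa=\beta(\theta)/\sigma(\theta)^2,\qquad s^2=1-\beta(\theta)^2/\sigma(\theta)^2>0.$$

For a Borel set $B$ and $t\in\mathbb R$, define

$$D_{B,t}(\theta)=\mathbb E\Big[\delta\Big(\mathbf 1_B(Y)-\int\mathbb P(Y\in B\mid Z=z)\,\varphi_{s^2}(z-\kappa\langle\theta,X\rangle)\,dz\Big)e^{it\langle\theta,X\rangle}\Big].$$

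A direction $\theta\notin L$ belongs to $\mathcal A$ exactly when all these quantities vanish.

Each $D_{B,t}$ is continuous. On a finite-dimensional affine space, the projections are linear in a fixed Gaussian vector $\xi$. Under a complex perturbation of $\theta$ of size $\eta$, the expression inside the expectation is bounded by $C\exp(C\eta|\xi|^2)$. Hence $D_{B,t}$ is real-analytic there, outside $L$.

If $\nu(\mathcal A)>0$, Lemma 4 gives $D_{B,t}\equiv0$ for all $B$ and $t$. Then $\mathcal A$ contains $\mathcal H\setminus L$, which contains a $\sigma$-ball. Theorem 2 gives MCAR. ∎

**REMARK 2:** A Sobolev ellipsoid $\{\sum k^{2a}\langle\theta,e_k\rangle^2\le1\}$, $a>0$, has positive measure under the centred Gaussian law with variances $k^{-2a-2}$. Under the hypotheses of Theorem 3, assuming the projected MAR condition for every candidate index in such an ellipsoid is therefore the same as assuming MCAR.

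## 6. Examples

**EXAMPLE 1 (infinite rank is needed).** Let $X\sim\mathcal N(0,I_d)$ with $d\ge2$, let $Y=X_1+\epsilon$ with independent $\epsilon\sim\mathcal N(0,1)$, and let $p(x)=e^{-|x|^2}$. Given $\delta=1$, the law of $X$ is $\mathcal N(0,I_d/3)$. For every $\theta$, both $f$ and $f^c$ are Gaussian densities with the same mean. Every conditional mode is preserved, although the responses are not MCAR.

Theorem 2 also fails in $\mathbb R^d$. Put $b(x)=e^{-|x|^2/2}$, and let $\delta'=2\delta-1$ and $Y$ be signs with

$$\mathbb E(\delta'\mid X)=\mathbb E(Y\mid X)=\frac{b(X)}4,\qquad\mathbb E(\delta'Y\mid X)=\Big(\frac{\sqrt3}2\Big)^{d-1}\frac{b(X)^2}{16}.$$

For a unit vector $\theta$ and $U=\langle\theta,X\rangle$,

$$\mathbb E(b(X)\mid U)=2^{-(d-1)/2}e^{-U^2/2},\qquad\mathbb E(b(X)^2\mid U)=3^{-(d-1)/2}e^{-U^2}.$$

Hence $\mathbb E(\delta'Y\mid U)=\mathbb E(\delta'\mid U)\,\mathbb E(Y\mid U)$. Every non-zero direction lies in $\mathcal A$, while (c) fails.

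**EXAMPLE 2 (Theorem 1 needs MAR given the curve).** Under (H1), let $Y=Z+\epsilon$ with independent $\epsilon\sim\mathcal N(0,1)$, and let $\mathbb P(\delta=1\mid X,Y)=e^{-\epsilon^2}$. Selection changes only the variance of $\epsilon$, so the mode is preserved in every direction. Yet $\nu(\mathcal A)=0$ by Theorem 3. Preservation of modes is thus strictly weaker than the projected MAR condition.

**EXAMPLE 3 (MAR along every non-zero direction does not imply MAR).** Let $\mathbb P(\delta=i,Y=j)$ be proportional to $(1+i+j)^{-1/2}$ for $i,j\in\{0,1\}$. Let $G$ be an independent centred Gaussian curve with injective covariance of infinite rank, and put

$$X=G/\sqrt{1+\delta+Y}.$$

If $\langle\theta,G\rangle$ has variance one, the joint density of $(\delta,Y,\langle\theta,X\rangle)$ is proportional to $e^{-(1+i+j)u^2/2}$. This factorises in $i$ and $j$, so every non-zero direction lies in $\mathcal A$.

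However, the law of large numbers for the standardised scores recovers $\delta+Y$ from $X$. On $\{\delta+Y=1\}$, the variable $\delta=1-Y$ is a fair coin given $X$. The responses are therefore not MAR given the curve. In particular, Gaussian tails and infinite rank cannot replace (H1′).

**EXAMPLE 4 (the seminorm and the single index model are needed).** Let $X$ satisfy (H1) with injective covariance. Let $B_\pm$ be the balls of radius $1/2$ centred at $\pm e$, where $\|e\|=1$. Given $X$, let $\delta$ and $Y$ be independent Bernoulli variables with parameters $\frac12+\frac14\mathbf 1_{B_+}(X)$ and $\frac12+\frac14\mathbf 1_{B_-}(X)$.

If $|\langle\theta,e\rangle|>\|\theta\|/2$, the two balls have disjoint projections, so $\operatorname{Cov}(\delta,Y\mid\langle\theta,X\rangle)=0$. Thus $\mathcal A$ contains a cone that is open for the Hilbert norm and has positive $\nu$-measure, although (c) fails.

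**EXAMPLE 5 (exceptional directions exist).** Assume (H1), (H2) and (H6), and let $p(X)$ depend only on $Z'=\langle a,X\rangle$. Suppose that $U=\langle\theta,X\rangle$ is non-degenerate and satisfies

$$\operatorname{Cov}(Z,Z')\operatorname{Var}(U)=\operatorname{Cov}(Z,U)\operatorname{Cov}(Z',U).$$

Then $Z$ and $Z'$ are independent given $U$, so $\theta\in\mathcal A$ and $f^c=f$. This is the quadric of D'Amour and Franks (2021). The exceptional sets in Theorems 1 and 3 can therefore contain a hypersurface.
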